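\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{\textbf{Reinforcement Learning under Bellman Completeness Is NP-Hard,\\
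Even for Box-Constrained Linear Functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bellman completeness, the closure of a value function class under Bellman backups, is the standard replacement for linear dynamics in the theory of Reinforcement Learning (RL). Together with a bounded eluder dimension it yields polynomial sample complexity. For the class of all linear functions, it has recently been shown to yield polynomial runtime as well. Does it yield polynomial runtime whenever regression over the class is easy?

We show that it does not, even for linear functions whose weights lie in a cube. Once the cube $[-1,1]^d$ is shifted along an axis so that it misses the origin, no algorithm finds an $\epsilon$-optimal policy in time polynomial in $d$, the horizon, the number of actions and $1/\epsilon$, unless $\mathsf{NP}=\mathsf{RP}$. The hard instances have known deterministic transitions. On them, regression, confidence widths, planning and learning from a simulator all take polynomial time, so the difficulty is due to exploration alone. With stochastic transitions and another explicit polytope of weights, even constant accuracy needs more than quasi-polynomial time, under the randomized exponential time hypothesis.
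\end{abstract}

\section{Introduction}

An RL agent in a large state space has to generalize from the states it has seen, and it has to steer toward the states about which it knows least. A function class takes care of the first task, usually through least-squares regression. A basic aim of the theory is to understand when the second task, exploration, can be done at a comparable cost.

Jin, Yang, Wang and Jordan \cite{jin2020} asked for algorithms whose runtime and sample complexity are both controlled by the complexity of the function class. They gave one, LSVI-UCB, for Markov decision processes (MDPs) with linear transitions and rewards, and they asked whether linear transitions can be dispensed with.

The statistical half of this question is now well understood. It is enough that the class be \emph{Bellman complete}, meaning closed under Bellman backups, and have small eluder dimension and metric entropy \cite{zanette2020,golf}. The algorithms behind these results solve a nonconvex problem that couples all steps of the episode. The computational half has advanced along two lines. One extends LSVI-UCB to general classes with a regression oracle, but needs closure under backups of functions from outside the class \cite{wang2020,voql}. The other needs only Bellman completeness, but treats the class of all linear functions \cite{gm2024,wu2024,mro2026,fan2026}. It is natural to hope that the two lines meet.
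\begin{center}
\textbf{If a low-dimensional class is Bellman complete and regression over it is easy,\\ is RL with that class computationally efficient?}
\end{center}

We prove that the answer is no. Consider linear value functions with weights in the cube $[-1,1]^d+s\,\mathbf{e}_1$, and suppose that transitions are deterministic. For $0\le s<1$, completeness of this class implies completeness of all linear functions, and a polynomial-time algorithm is known \cite{mro2026}. For every $s>1$, we show that the problem is NP-hard (Theorem~\ref{thm:main}). Regression over this class is box-constrained least squares, and the learner is told everything about the MDP except the weight vector of a single terminal reward.

This first result uses an inverse-polynomial accuracy and gives a quasi-polynomial lower bound. One might therefore still hope for an efficient algorithm at constant accuracy, or for a quasi-polynomial algorithm in general. Our second result excludes both when transitions are stochastic (Theorem~\ref{thm:const}).

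\subsection{Related Work}

\paragraph{Linear dynamics:} LSVI-UCB \cite{jin2020} adds a confidence bonus to every regression estimate. This is legitimate in a linear MDP, where the backup of every bounded function is linear. Later variants attain the minimax regret rate in polynomial time \cite{he2023,voql}.

\paragraph{Linear Bellman completeness:} Zanette et al.\ \cite{zanette2020} gave a sample-efficient algorithm assuming only that backups of linear functions are linear. Efficient algorithms followed for a constant number of actions \cite{gm2024} and for deterministic transitions \cite{wu2024,mro2026}. Fan \cite{fan2026} recently handled stochastic transitions and arbitrary finite action sets, under a bound on the coefficients of bounded linear functions. All of these algorithms may use the backup of a linear function in any direction. We show that the problem becomes intractable when backups are linear only on a convex set of weights.

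\paragraph{General function approximation:} OLIVE \cite{jiang2017}, GOLF \cite{golf} and BiLin-UCB \cite{du2021} are sample efficient in wide generality, but are not known to have efficient implementations. Implementing OLIVE is NP-hard already in tabular MDPs \cite{dann2018}, which is a statement about that algorithm only. When transitions \emph{and rewards} are deterministic, Wen and Van Roy \cite{wen2013} learn efficiently with any polytope of linear functions containing $Q^\star$. The instances of Theorem~\ref{thm:main} differ from their setting by one noisy bit per episode.

\paragraph{Computational lower bounds:} Kane et al.\ \cite{kane2022,kane2023} proved hardness when the optimal value functions are linear. Their learner is not given a Bellman-complete class. We borrow their device of simulating the MDP with the unknown reward erased, and the idea of Weisz et al.\ \cite{weisz2021} of shrinking the reward signal geometrically. Golowich, Moitra and Rohatgi \cite{gmr2024} separated reward-free exploration from well-specified regression in block MDPs under a cryptographic assumption, and proved an oracle separation for reward-directed RL. Rohatgi and Foster \cite{rf2025} gave a cryptographic separation for low-rank MDPs. Our separation is for reward-directed RL, rests on worst-case assumptions, and uses a convex class of small eluder dimension over which regression is easy on arbitrary data.

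\section{Preliminaries}\label{sec:prelim}

We work with episodic MDPs with horizon $H$, a set of $A$ actions, a fixed initial state $x_1$ and transition kernels $\P_h$. Each step has its own state space. Rewards lie in $[-1,1]$, may be random, and have means $r_h(x,a)$. We write $V_1^\pi$ for the expected return of a policy $\pi$ and $V_1^\star$ for its maximum. A policy is \emph{$\epsilon$-optimal} if $V_1^\pi\ge V_1^\star-\epsilon$. The Bellman operator is
\[
(\T_h f)(x,a)=r_h(x,a)+\E_{x'\sim\P_h(\cdot\mid x,a)}\max_{a'}f(x',a').
\]

\subsection{Bellman completeness on a convex set}

\begin{assumption}\label{asm}
The learner is given feature maps $\phi_h$ into the unit ball of $\R^d$ and compact convex sets $\Theta_h\subset\R^d$. The classes $\cF_h=\{\la\phi_h(\cdot,\cdot),w\ra:w\in\Theta_h\}$ and $\cF_{H+1}=\{0\}$ satisfy $\T_h\cF_{h+1}\subseteq\cF_h$ for all $h\in[H]$.
\end{assumption}

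By backward induction, the assumption implies $Q_h^\star\in\cF_h$. If the sets $\Theta_h$ have polynomial diameter, then the eluder dimension \cite{russo2013} and the metric entropy of $\cF_h$ are $\tilde\cO(d)$. In that case GOLF \cite{golf} finds an $\epsilon$-optimal policy from $\poly(d,H,1/\epsilon)$ episodes.

\begin{example}[Linear MDP]
A linear MDP, normalized as in \cite{jin2020}, satisfies Assumption~\ref{asm} with $\Theta_h=\{w:\|w\|_2\le2H\sqrt d,\ \sup_{x,a}|\la\phi(x,a),w\ra|\le H-h+1\}$.
\end{example}

\begin{example}[Box constraints]
Suppose that rough weights $\bar w_h$ are available, for instance from pretraining. One may take $\Theta_h=\{w:\|w-\bar w_h\|_\infty\le1\}$, and so ask for completeness only near $\bar w_h$.
\end{example}

The position of the origin determines whether the constraint on the weights matters.

\begin{proposition}\label{prop:origin}
If Assumption~\ref{asm} holds and every $\Theta_h$ contains the origin in its interior, then $\T_h\la\phi_{h+1},w\ra$ is linear in $\phi_h$ for every $w\in\R^d$ and $h<H$.
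\end{proposition}

The conclusion is linear Bellman completeness, the setting of \cite{gm2024,wu2024,mro2026,fan2026}. The short proof is in Appendix~\ref{app:prop}.

\subsection{Computational model}

Let $N=d+H+A+1/\epsilon$. All of our hard instances have the following form. The set $\Theta_h=\Theta$ is the same at every step, $\|\phi_h\|_1\le1$, and all functions in $\cF_h$ take values in $[-1,1]$. Rewards vanish before step $H$. The last reward is $\pm1$, with mean $\la\phi_H,w^\star\ra$ for an unknown $w^\star\in\Theta$.

The learner receives $\Theta$, together with $\poly(N)$-time programs that compute the features and sample the transitions. It plays episodes from $x_1$, and must output an $\epsilon$-optimal policy with probability at least $2/3$. The policy may be any randomized program. The runtime includes one execution of that program.

The \emph{randomized exponential time hypothesis} (rETH) states that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT in time $2^{\delta n}$. By sparsification \cite{ipz2001}, we may take $n$ to be the number of clauses.

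\section{Main Results}

Our main theorem concerns a cube that has been shifted off the origin.

\begin{theorem}\label{thm:main}
Fix a rational $s>1$. Consider the instances of Assumption~\ref{asm} with deterministic transitions and $\Theta_h=[-1,1]^d+s\,\mathbf{e}_1$ for all $h$.
\begin{enumerate}[label=(\alph*)]
\item Unless $\mathsf{NP}=\mathsf{RP}$, no learner for these instances runs in time $g(A)\cdot\poly(d,H,1/\epsilon)$, for any function $g$.
\item Under rETH, there is a constant $c>0$ such that no learner for them runs in time $N^{c\log N/\log\log N}$.
\end{enumerate}
\end{theorem}

For $0\le s<1$, the same problem is solvable in polynomial time, by Proposition~\ref{prop:origin} and \cite{mro2026}. The threshold $s=1$ is therefore sharp. The next proposition shows that the other ingredients of RL are easy on the hard instances.

\begin{proposition}\label{prop:easy}
On the instances built for Theorems~\ref{thm:main} and~\ref{thm:const}, the following take polynomial time.
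\begin{enumerate}[label=(\roman*)]
\item Weighted least-squares regression over $\cF_h$ on arbitrary data.
\item Computing the confidence width $\max\{(f-f')(x,a):f,f'\in\cF_h,\ \sum_i(f-f')(x_i,a_i)^2\le\beta\}$.
\item Computing an optimal policy for any given terminal reward vector in $\Theta$.
\item Learning an $\epsilon$-optimal policy from a simulator that accepts any state-action pair.
\end{enumerate}
\end{proposition}

Tasks (i) and (ii) are the oracles used by extensions of LSVI-UCB to general classes \cite{wang2020,voql}. Hence, unless $\mathsf{NP}=\mathsf{RP}$, the stronger closure assumptions of those works cannot be replaced by Bellman completeness, whatever algorithm is used. Similarly, no polynomial-time algorithm can match the guarantee of GOLF on these classes.

Theorem~\ref{thm:main} also rules out efficient regret minimization. Suppose that a polynomial-time algorithm had regret $\poly(d,H,A)K^{1-c}$ over $K$ episodes, for some $c>0$. The uniform mixture of its policies would then be $\epsilon$-optimal for some $K=\poly(N)$.

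\subsection{Results for constant accuracy}

With stochastic transitions, we obtain a much larger lower bound that does not rely on a small $\epsilon$.

\begin{theorem}\label{thm:const}
Consider the instances of Assumption~\ref{asm} in which all $\Theta_h$ equal one polytope $\Theta\subseteq[-1,1]^d$, given by $\cO(d)$ linear inequalities. Under rETH, no learner finds a $1/8$-optimal policy for these instances in time
\[
\exp\bigl(\exp\bigl((\log N)^{1/11}\bigr)\bigr).
\]
In particular, no learner runs in quasi-polynomial time $\exp((\log N)^{\cO(1)})$.
\end{theorem}

We have not tried to optimize the exponent $1/11$.

\section{Mechanisms}

We describe the three ideas behind the reductions. The full proofs are in Appendices~\ref{app:main} and~\ref{app:const}.

The main obstacle is that completeness makes planning easy. For every candidate reward, dynamic programming on weight vectors finds an optimal policy. We therefore cannot hide a hard problem in the maximization of reward. We hide it in the maximization of \emph{information}, that is, in reaching a final state whose reward depends noticeably on $w^\star$.

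\paragraph{Step 1: A choice whose value is linear only on $\Theta$.} Suppose that the state holds masses $m_a\ge0$, and the agent may keep at most one of them. Keeping $m_a$ is worth $m_a\psi_a(w)$, where $\psi_a$ is linear. The value of this choice is not linear in $m$ in general. However, if at most one $\psi_a(w)$ is positive, then
\begin{equation}\label{eq:gate}
\max\Bigl\{0,\ \max_a m_a\psi_a(w)\Bigr\}=\sum_a m_a\,\psi_a(w)^+ ,
\end{equation}
where $t^+=\max\{t,0\}$. We arrange for the halfspaces $\{\psi_a>0\}$ to cut disjoint caps from $\Theta$. No value function in the class then wants to keep two masses, and the class is complete. An agent that seeks information would like to keep all of them, and is forced to choose. A neighborhood of the origin cannot be cut in this way by three or more nonzero linear functionals, since two of them are positive at $w$ or at $-w$ for a generic $w$.

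\paragraph{Step 2: Inconsistent choices destroy the signal.} An episode consists of $k$ rounds. In each round, the choices of the agent spell out a labeling of a constraint satisfaction problem. A satisfying labeling carries all of the mass into the next round. If the problem is unsatisfiable, every labeling loses a factor $\lambda$, and so the final reward carries a signal of size at most $\lambda^k$. Keeping the caps disjoint costs a fixed factor of $32$ per round, so the accuracy $\epsilon$ is about $32^{-k}$. Since $\lambda$ can be made arbitrarily small, the signal is smaller than any fixed power of $\epsilon$. A fast learner must thus reach a state with a large signal before its rewards have told it anything, and such a state certifies satisfiability.

\paragraph{Step 3: Random offers make the choice cheap.} For constant accuracy, each round may cost only about $1/k$. The caps then overlap, and up to $L=\cO(k)$ of the $\psi_a$ can be positive. Letting the agent keep $L$ masses would restore Eq.~\eqref{eq:gate}, but would need exponentially many actions. Instead, the environment hashes the labels into buckets and lets the agent pick one label from a random union of buckets. The expected value of such an offer is a polynomial of degree at most $L$ in the sampling rate. By interpolation, mass that is spread evenly over the buckets can be exchanged for a much smaller mass, in a way that keeps the value \emph{exactly} linear on $\Theta$. Inconsistent choices spread the mass, and the exchange then shrinks it.

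\section{Conclusion}

Bellman completeness and low dimension make RL statistically easy. We have shown that they do not make it computationally easy, even when the class is convex, bounded, linear and explicitly given. We close with some remarks and open questions.

\paragraph{On what replaces linear dynamics.} In our instances rewards vanish before the last step, so completeness extends from $\Theta$ to the convex cone that it generates. Closure of the class under sums and positive multiples is therefore not enough. What the cone lacks is closure under negation, which would turn it into a linear space. The known efficient algorithms back up functions whose only purpose is to explore. Our results show that some assumption beyond completeness of the candidate value functions is needed.

\paragraph{On the size of the lower bounds.} Neither bound is exponential. The loss in Theorem~\ref{thm:const} comes entirely from the quasi-polynomial size of the games in Lemma~\ref{lem:games}(b). Games of polynomial size with the same parameters would give the bound $\exp(N^{\Omega(1)})$. For deterministic transitions, we do not know whether a quasi-polynomial algorithm exists.

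\paragraph{On smaller special cases.} In Theorem~\ref{thm:main}(a), the number of actions is a constant that grows with the exponent being ruled out. The case of two actions remains open. So do the case of a shifted Euclidean ball and the boundary case $s=1$.

\newpage
\appendix

\section{Properties of Complete Convex Classes}\label{app:prop}

\begin{proof}[Proof of Proposition~\ref{prop:origin}]
The function $r_h=\T_h0$ is linear in $\phi_h$. The map $w\mapsto\T_h\la\phi_{h+1},w\ra-r_h$ is positively homogeneous. Its values are linear in $\phi_h$ for all $w$ near the origin, and hence for all $w$.
\end{proof}

In both of our constructions, the states at step $h$ are those reachable from $x_1$. At step $H$ we add, for each $i\in[d]$, one state with feature $\mathbf{e}_i/\max_{w\in\Theta}\|w\|_\infty$. These extra states are used only in part (iv) below.

\begin{proof}[Proof of Proposition~\ref{prop:easy}]
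Tasks (i) and (ii) are convex programs over an explicit polytope. They can be solved to accuracy $\delta$ in time polynomial in the input length and $\log(1/\delta)$.

For (iii), Lemmas~\ref{lem:complete1} and~\ref{lem:complete2} give the backup of a weight vector by explicit formulas. Applying them from step $H$ down to step $1$ yields the weights of $Q^\star$.

For (iv), query the extra states to estimate every coordinate of $w^\star$ within $\epsilon/4$. By linear programming, find $\hat w\in\Theta$ within $\epsilon/4$ of the estimate in every coordinate. Since $\|\phi_H\|_1\le1$, replacing $w^\star$ by $\hat w$ changes the value of every policy by at most $\epsilon/2$. An optimal policy for $\hat w$ is therefore $\epsilon$-optimal.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We begin with notation and two lemmas that serve both theorems. We then build the MDP, check completeness, and bound the signal.

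\paragraph{Notation:} A \emph{game} consists of a biregular bipartite multigraph $(\cU,\cV,\cE)$, a nonempty label set $\Sigma_u$ for each $u\in\cU$, a label set $\Sigma$ for the vertices of $\cV$, and a map $\sigma_e:\Sigma_u\to\Sigma$ for each edge $e=(u,v)$. Labelings $\alpha$ of $\cU$ and $\beta$ of $\cV$ \emph{satisfy} $e$ if $\sigma_e(\alpha(u))=\beta(v)$. The game is \emph{satisfiable} if some labelings satisfy every edge. Expectations over vertices and edges are uniform, and $\E_{e\ni u}$ averages over the edges at $u$. Inside such an average, $u$ and $v$ are the endpoints of $e$.

For arrays $c,\theta$ indexed by $\cV\times\Sigma$, with $c\ge0$, put
\[
\la c,\theta\ra=\E_v\sum_b c(v,b)\theta(v,b),\qquad |c|=\E_v\sum_b c(v,b),\qquad \Phi(c)=\E_v\Bigl(\sum_b c(v,b)\Bigr)^2 .
\]
Note that $|c|^2\le\Phi(c)$. We use the same notation for arrays indexed by $\cE\times\Sigma$, or by pairs $(u,a)$ with $a\in\Sigma_u$. A \emph{block} of an array is the part that belongs to one vertex or edge. For any array $\theta$ on $\cV\times\Sigma$, let
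\[
\bar\theta(u,a)=\E_{e\ni u}\,\theta(v,\sigma_e(a)).
\]
Let $\chi_{u,a}(v,b)$ be the fraction of the edges $e$ at $v$ that come from $u$ and have $\sigma_e(a)=b$. By biregularity,
\begin{equation}\label{eq:adjoint}
\la\chi_{u,a},\theta\ra=\bar\theta(u,a)/|\cU| .
\end{equation}
If $c=\sum_uW_u\chi_{u,a_u}$ with $W_u\ge0$, then $\sum_bc(v,b)=\E_{e\ni v}W_u$. By Jensen's inequality,
\begin{equation}\label{eq:deposit}
|c|=\E_uW_u,\qquad \Phi(c)\le\E_uW_u^2 .
\end{equation}
A game is \emph{$\kappa$-smooth} \cite{khot2002} if $\P_{e\ni u}[\sigma_e(a)=\sigma_e(a')]\le\kappa$ for every $u$ and all $a\ne a'$ in $\Sigma_u$. It is \emph{$\lambda$-sound} if every $c\ge0$ satisfies
\begin{equation}\label{eq:sound}
\E_u\max_a\bar c(u,a)^2\le\lambda^2\la c,c\ra .
\end{equation}
The right-hand side is at most $\lambda^2\Phi(c)$. The following lemma is derived from standard results in Appendix~\ref{app:aux}.

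\begin{lemma}[Games]\label{lem:games}
From a 3-CNF formula with $n$ clauses one can construct a $\kappa$-smooth game that is satisfiable if the formula is, and $\lambda$-sound otherwise. The construction takes time polynomial in the size of the game. Either of the following sets of parameters can be achieved.
\begin{enumerate}[label=(\alph*)]
\item For any integer $r\ge1$: $\kappa=5/6$, $\lambda=4^{-r}$, size $n^{\cO(r)}$, $|\Sigma_u|=2^{\cO(r)}$ and $\Sigma=\{0,1\}^{\cO(r)}$.
\item $\kappa=\lambda=n^{-7}$ and size $2^{\cO(\log^{10}n)}$.
\end{enumerate}
\end{lemma}

The next lemma turns a learner into a satisfiability test, following the approach of \cite{kane2022}.

\begin{lemma}[Simulation]\label{lem:sim}
Suppose that a formula is mapped in $\poly(N)$ time to transitions, features and a number $w_0^\star>0$. Suppose that every reachable final state determines a number $z_0\in[-1/w_0^\star,0]$ and an array $c\ge0$ with $|c|\le1$. Assume the following.
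\begin{enumerate}[label=(\roman*)]
\item If the formula is satisfiable, there is an array $\theta^\star$ with entries in $[0,1]$ such that, for the terminal reward with mean $w_0^\star z_0+\la c,\theta^\star\ra$, we have $V_1^\star\ge2\epsilon$ and the learner succeeds in time $T$.
\item If the formula is unsatisfiable, the final state has $\E|c|\le\tau^2$ under every policy.
\end{enumerate}
If $\tau\le\min\{1/(100T),\epsilon/1000\}$, then satisfiability can be decided with bounded error in time $\poly(T,N)$. If in case (ii) we always have $|c|\le\tau^2$, then the error is one-sided.
\end{lemma}

\begin{proof}
Run the learner for time $T$, drawing terminal rewards with mean $w_0^\star z_0$. Then run its output policy $\lceil8/\epsilon\rceil$ times, each with time limit $T$. Accept as soon as some episode ends with $|c|>\tau$.

Suppose that the formula is unsatisfiable. By Markov's inequality, each episode causes acceptance with conditional probability at most $\tau$. The test thus accepts with probability at most $(T+9/\epsilon)\tau\le0.02$. If always $|c|\le\tau^2$, it never accepts.

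Suppose that the formula is satisfiable, and first consider the same test run with the true rewards. With probability at least $2/3$ the output policy has value at least $\epsilon$. The mean reward is at most $|c|\le1$, so this policy reaches $|c|>\tau$ with probability at least $\epsilon-\tau\ge\epsilon/2$. Hence this version of the test accepts with probability at least $\frac23(1-e^{-4})$. Before acceptance, the true and simulated rewards have means within $\tau$ of each other. The two versions can therefore be coupled to agree except with probability $T\tau\le0.01$, and the actual test accepts with probability more than $0.6$. Repetition reduces the error.
\end{proof}

\paragraph{The MDP:} Take the game of Lemma~\ref{lem:games}(a), and set
\[
\zeta=s-1,\qquad k=\lceil r\log_2n\rceil,\qquad \rho=\frac{\zeta}{3\zeta+2}\cdot\frac{32^{-k}}{|\Sigma|}.
\]
A state is a triple $z=(z_0,c,y)$, where $z_0\le0$, the array $c\ge0$ is indexed by $\cV\times\Sigma$, and the array $y\ge0$ is indexed by $\cE\times\Sigma$. Initially $z_0=0$, $c\equiv\rho$ and $y=0$. An episode consists of $k$ rounds followed by the terminal step. Each round has the following steps.
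\begin{enumerate}
\item \emph{Broadcast} (one step). Whatever the action, set $y(e,\cdot)=c(v,\cdot)$ for every edge $e=(u,v)$, and then set $c=0$.
\item \emph{Choice} (one step for each $u\in\cU$). For $a\in\Sigma_u$, let $m_a=\E_{e\ni u}\,y(e,\sigma_e(a))$. The agent picks a label $a\in\Sigma_u$ or declines. Picking $a$ adds $32\,m_a\chi_{u,a}$ to $c$ and subtracts $31\,m_a/(\zeta|\cU|)$ from $z_0$. In either case, the blocks $y(e,\cdot)$ with $e\ni u$ are set to zero.
\end{enumerate}
The feature $\phi_h(z,a)$ is the next state if $h<H$, and is $z$ itself if $h=H$. A weight vector is a triple $w=(w_0,\theta,\vartheta)$ of the same shape, and
\[
\la z,w\ra=z_0w_0+\la c,\theta\ra+\la y,\vartheta\ra .
\]

For a block $\xi\in\R^\Sigma$, define its Walsh coefficients by $\hat\xi(S)=\sum_b(-1)^{S\cdot b}\xi(b)$ for $S\in\Sigma$. Let $\cB=\{\xi:\|\hat\xi\|_\infty\le1\}$. By the triangle inequality and Parseval's identity,
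\begin{equation}\label{eq:sandwich}
\|\xi\|_1\le1\ \Longrightarrow\ \xi\in\cB\ \Longrightarrow\ \|\xi\|_2\le1 .
\end{equation}
Let $\Theta$ consist of all $w$ with $w_0\in[\zeta,\zeta+2]$ and with every block of $\theta$ and $\vartheta$ in $\cB$. We present weights to the learner in the coordinates given by $w_0$ and the Walsh coefficients. In these coordinates, $\Theta=[-1,1]^d+s\,\mathbf{e}_1$. The matching feature coordinates are $z_0$, $\hat c(v,S)/(|\Sigma||\cV|)$ and $\hat y(e,S)/(|\Sigma||\cE|)$, and their $\ell_1$ norm is at most $|z_0|+|c|+|y|$.

We check the normalization. If a round starts from $c$, then $m_a=\bar c(u,a)\le\E_{e\ni u}\sum_bc(v,b)$ at the step for $u$. By Eq.~\eqref{eq:deposit}, the round multiplies $|c|$ by at most $32$, and it lowers $z_0$ by at most $31|c|/\zeta$. With $M=32^k\rho|\Sigma|=\zeta/(3\zeta+2)$, every reachable state therefore has $|z_0|\le M/\zeta$ and $|c|+|y|\le2M$. Hence $(\zeta+2)|z_0|+|c|+|y|\le1$. This shows that $\|\phi_h\|_1\le1$ and that all functions in the class take values in $[-1,1]$.

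\begin{lemma}[Completeness]\label{lem:complete1}
For every $w^\star\in\Theta$, this MDP satisfies Assumption~\ref{asm}.
\end{lemma}

\begin{proof}
We have $\T_H0=\la\phi_H,w^\star\ra\in\cF_H$. At earlier steps the reward is zero and the feature is the next state. It therefore suffices to show that, for every step $h$ and $w\in\Theta$, there is $w'\in\Theta$ such that
\begin{equation}\label{eq:closure}
\max_a\la\phi_h(z,a),w\ra=\la z,w'\ra\qquad\text{for all states $z$ at step $h$.}
\end{equation}
At the terminal step, take $w'=w$. At a broadcast, take $w_0'=w_0$, $\theta'(v,\cdot)=\E_{e\ni v}\vartheta(e,\cdot)$ and $\vartheta'=0$. Then $w'\in\Theta$ because $\cB$ is convex.

Now consider the choice at $u$. By Eq.~\eqref{eq:adjoint}, picking $a$ instead of declining gains $m_a\psi_a/|\cU|$, where
\[
\psi_a=32\,\bar\theta(u,a)-31\,w_0/\zeta\ \le\ 32\,\bar\theta(u,a)-31\ \le\ 1 .
\]
Let $a\ne a'$. By Eq.~\eqref{eq:sandwich}, the sum $\theta(v,\sigma_e(a))+\theta(v,\sigma_e(a'))$ is always at most $2$, and it is at most $\sqrt2$ when $\sigma_e(a)\ne\sigma_e(a')$. Smoothness gives
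\[
\bar\theta(u,a)+\bar\theta(u,a')\le\tfrac56\cdot2+\tfrac16\sqrt2<2\cdot\tfrac{31}{32}.
\]
Thus at most one $\psi_a$ is positive. By Eq.~\eqref{eq:gate}, the largest gain equals
\[
\frac1{|\cU|}\sum_am_a\psi_a^+=\frac1{|\cE|}\sum_{e\ni u}\sum_by(e,b)\,\vartheta'(e,b),\qquad\text{where}\quad\vartheta'(e,b)=\sum_{a:\,\sigma_e(a)=b}\psi_a^+ .
\]
Each block $\vartheta'(e,\cdot)$ has $\ell_1$ norm at most $1$, so it lies in $\cB$. Substituting these blocks for the blocks $\vartheta(e,\cdot)$ with $e\ni u$ gives the required $w'$.
\end{proof}

\begin{lemma}[Value and signal]\label{lem:signal1}
If $(\alpha,\beta)$ satisfies every edge, let $\theta^\star(v,b)=\one\{b=\beta(v)\}$ and $w^\star=(\zeta,\theta^\star,0)\in\Theta$. Then $V_1^\star\ge\rho$. If the game is $\lambda$-sound, then every reachable final state has $|c|\le\lambda^k$.
\end{lemma}

\begin{proof}
In the first case, let the agent always pick $\alpha(u)$. Since $\sum_u\chi_{u,\alpha(u)}=\theta^\star$, after $t\ge1$ rounds we have $c=32^t\rho\,\theta^\star$ and $\zeta z_0=-(32^t-1)\rho$. As $\la\theta^\star,\theta^\star\ra=1$, the mean terminal reward is $\rho$.

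In the second case, let a round take $c$ to $c'$. By Eqs.~\eqref{eq:deposit} and~\eqref{eq:sound},
\[
\Phi(c')\le32^2\,\E_u\max_a\bar c(u,a)^2\le(32\lambda)^2\,\Phi(c).
\]
Initially $\Phi(c)^{1/2}=\rho|\Sigma|\le32^{-k}$. At the end, therefore, $|c|\le\Phi(c)^{1/2}\le\lambda^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $\epsilon=\rho/2$ and $\tau=n^{-r^2}$, so that $\lambda^k\le\tau^2$. We have $d=1+(|\cV|+|\cE|)|\Sigma|$ and $H=k(|\cU|+1)+1$. Hence, for a constant $C$ that depends only on $s$,
\[
n^r\le N\le n^{Cr},\qquad A\le2^{Cr}.
\]
All states are rational vectors of bit length $\poly(N)$. Suppose that $r\ge C+1$ and that $n$ is large, so that $\tau\le\epsilon/1000$. By Lemmas~\ref{lem:sim}, \ref{lem:complete1} and~\ref{lem:signal1}, a learner with runtime at most $n^{r^2}/100$ on these instances decides 3-SAT with one-sided error in time $n^{\cO(r^2)}$.

For (a), suppose that a learner runs in time $g(A)N^{c_1}$. Choose a constant $r>C(c_1+1)+1$. Then $g(A)$ is bounded, and the runtime is at most $n^{r^2}/100$ for large $n$. This gives $\mathsf{NP}=\mathsf{RP}$.

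For (b), choose $r=\lceil n^{1/3}\rceil$. Then $\log N/\log\log N\le3Cr$, so $N^{c\log N/\log\log N}\le n^{3cC^2r^2}$. For $c=1/(6C^2)$ and large $n$, this is at most $n^{r^2}/100$. We could then decide 3-SAT in time $2^{\cO(n^{2/3}\log n)}$, contrary to rETH.
\end{proof}

\section{Proof of Theorem~\ref{thm:const}}\label{app:const}

The plan is the same as in Appendix~\ref{app:main}, with random offers in place of the choice steps.

\paragraph{Notation:} We keep the notation of Appendix~\ref{app:main}, and set
\[
k=2n,\qquad\eta=\frac1{8k},\qquad L=\frac2\eta,\qquad R=\frac{8L^2}\eta .
\]
We use the game of Lemma~\ref{lem:games}(b). Since $R=\cO(n^3)$, for large $n$ it has $\kappa\le1/L^2$ and $\lambda\le1/(16R^2)$. A vector $\psi\ge0$ is \emph{sparse} if it has at most $L$ nonzero entries and $\|\psi\|_1\le1$. A maximum over the empty set is zero.

Smoothness implies that few labels can have a noticeable value.

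\begin{lemma}[Sparsity]\label{lem:sparse}
Suppose that $\sum_b\theta(v,b)^+\le1$ for every $v$. Then, for every $u$, the vector with entries $\psi_a=(\bar\theta(u,a)-\eta)^+$ is sparse.
\end{lemma}

\begin{proof}
Let $S$ be a set of $j$ labels. For an edge $e\ni u$, the sum $\sum_{a\in S}\theta(v,\sigma_e(a))$ is at most $1$ plus the number of pairs in $S$ that collide under $\sigma_e$. Averaging over $e$ gives
\[
\sum_{a\in S}\bar\theta(u,a)\le1+\kappa j^2/2 .
\]
If $L$ entries of $\psi$ were positive, we would get $2=L\eta<3/2$. So the support of $\psi$ has size $j<L$. Taking $S$ to be this support gives $\|\psi\|_1\le1+j(\kappa j/2-\eta)\le1$.
\end{proof}

The main lemma of this section constructs the random offer. Its value is linear in the mass vector, while its weight is small whenever the mass is spread out.

\begin{lemma}[Random offers]\label{lem:offer}
Given a rational vector $q\in\R_{\ge0}^{\Sigma_u}$, one can sample in expected polynomial time a weight $W\ge0$ and a set $B\subseteq\Sigma_u$ with the following properties.
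\begin{enumerate}[label=(\roman*)]
\item $W\le(1+\eta)\|q\|_1$, and $\E W^2\le2\eta^2\|q\|_1^2+2R^2\|q\|_1\|q\|_\infty$.
\item For every sparse $\psi$ there are numbers $\gamma_a\in[\psi_a,\psi_a+\eta]$, independent of $q$ and computable in polynomial time, such that
\[
\E\Bigl[W\max_{a\in B}\psi_a\Bigr]=\sum_aq_a\gamma_a .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We first record an interpolation formula, with quadratically spaced nodes as in \cite{spalek}. Let $p_i=i^2/L^2$ for $i=0,\dots,L$. By Lagrange interpolation, every polynomial $F$ of degree at most $L$ with $F(0)=0$ satisfies
\begin{equation}\label{eq:interp}
F'(0)=\sum_{i=1}^L\nu_iF(p_i),\qquad
\nu_i=\frac{L^2}{i^2}\prod_{j\in[L]\setminus\{i\}}\frac{j^2}{j^2-i^2}
=(-1)^{i-1}\frac{2L^2}{i^2}\cdot\frac{(L!)^2}{(L-i)!\,(L+i)!}.
\end{equation}
The last fraction is at most $1$, so $\sum_i|\nu_i|\le2L^2\sum_ii^{-2}\le4L^2$.

\emph{The sampling procedure.} Place each label independently and uniformly in one of the buckets $B_1,\dots,B_R$. Let $q(B_j)=\sum_{a\in B_j}q_a$, $q_{\min}=\min_jq(B_j)$ and $q_{\rm av}=\|q\|_1/R$. Form $R+L$ options:
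\begin{itemize}
\item for each $j\in[R]$, the set $B_j$, with weight $q(B_j)-q_{\min}$;
\item for each $i\in[L]$, a random union that includes each bucket independently with probability $p_i$, with weight $q_{\min}\nu_i+q_{\rm av}|\nu_i|$.
\end{itemize}
All weights are nonnegative, because $0\le q_{\min}\le q_{\rm av}$. Let $W$ be their sum. Select an option with probability proportional to its weight, and let $B$ be the resulting set. If $W=0$, let $B$ be empty.

\emph{Proof of (i).} The options of the second kind have total weight at most $8L^2q_{\rm av}=\eta\|q\|_1$. Hence
\[
W\le R(q_{\rm av}-q_{\min})+\eta\|q\|_1\le(1+\eta)\|q\|_1 .
\]
The bound on $\E W^2$ now follows from
\[
\E(q_{\rm av}-q_{\min})^2\le\sum_j\mathrm{Var}\bigl(q(B_j)\bigr)\le\sum_aq_a^2\le\|q\|_1\|q\|_\infty .
\]

\emph{Proof of (ii).} Condition on the buckets, and let $M_j=\max_{a\in B_j}\psi_a$. Let $F(p)$ be the expected maximum of $\psi$ over a union that includes each bucket with probability $p$. At most $L$ of the $M_j$ are nonzero. Listing the $M_j$ in decreasing order, we get
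\[
F(p)=\sum_{t=1}^LM_{(t)}\,p(1-p)^{t-1}.
\]
Thus $F$ has degree at most $L$, $F(0)=0$ and $F'(0)=\sum_jM_j$. By Eq.~\eqref{eq:interp}, the terms involving $q_{\min}$ cancel in the conditional expectation of $W\max_{a\in B}\psi_a$:
\[
\sum_j\bigl(q(B_j)-q_{\min}\bigr)M_j+\sum_i\bigl(q_{\min}\nu_i+q_{\rm av}|\nu_i|\bigr)F(p_i)
=\sum_jq(B_j)M_j+q_{\rm av}\sum_i|\nu_i|F(p_i).
\]
Let $j(a)$ be the bucket of $a$. Averaging over the buckets proves the identity in (ii), with
\[
\gamma_a=\E M_{j(a)}+\frac1R\sum_i|\nu_i|\,\E F(p_i).
\]
Every other label shares the bucket of $a$ with probability $1/R$, so $\psi_a\le\E M_{j(a)}\le\psi_a+1/R$. Since $0\le F(p_i)\le1$, we obtain $\psi_a\le\gamma_a\le\psi_a+(1+4L^2)/R\le\psi_a+\eta$.

To compute $\gamma_a$, sort the entries of $\psi$. Both expectations are determined by the probabilities that the top $t$ labels are all missed, for $t\le L$. These follow from the distribution of the number of buckets occupied by $t$ labels, which can be computed by recursion on $t$.
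\end{proof}

\paragraph{The MDP:} The state holds a vector $z=(z_0,c,y,q)$, where $z_0,c,y$ are as before and $q\ge0$ is indexed by the pairs $(u,a)$. Fix a label $b_0\in\Sigma$. Initially $c(v,b_0)=1/2$ for every $v$, and all other entries are zero.

The episode begins with one \emph{opening} step for each $v\in\cV$. In it the agent picks $b\in\Sigma$, and the mass at $c(v,b_0)$ moves to $c(v,b)$. Then come $k$ rounds and the terminal step. Each round has the following steps.
\begin{enumerate}
\item \emph{Broadcast} (one step), as in Appendix~\ref{app:main}.
\item \emph{Routing} (one step for each edge $e=(u,v)$ and each $b\in\Sigma$). The agent picks $a\in\Sigma_u$ with $\sigma_e(a)=b$, or declines. Picking $a$ adds $y(e,b)|\cU|/|\cE|$ to $q(u,a)$. In either case, $y(e,b)$ is set to zero.
\item \emph{Draw and offer} (two consecutive steps for each $u\in\cU$). In the draw, whatever the action, the environment samples $(W,B)$ from Lemma~\ref{lem:offer} for the vector $q(u,\cdot)$. It appends this pair to the state, subtracts $\eta\|q(u,\cdot)\|_1/|\cU|$ from $z_0$, and sets $q(u,\cdot)=0$. In the offer, the agent picks $a\in B$ or declines. Picking $a$ adds $W\chi_{u,a}$ to $c$ and subtracts $\eta W/|\cU|$ from $z_0$. The pair $(W,B)$ is then discarded.
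\end{enumerate}
We use one action set for all steps. An inadmissible action counts as declining, or as picking $b_0$ in an opening step. At draws and at the terminal step, the feature is the current vector $z$. At all other steps, it is the next vector.

A weight vector has the form $w=(w_0,\theta,\vartheta,\omega,\mu)$, and
\[
\la z,w\ra=z_0w_0+\la c,\theta\ra+\la y,\vartheta\ra+\la q,\omega\ra .
\]
The factors $1/|\cV|$, $1/|\cE|$ and $1/|\cU|$ are absorbed into the features. The coordinates $\mu(v,b)$ and $\mu(u,a)$ are auxiliary, and their features are zero at reachable states. The polytope $\Theta\subseteq[-1,1]^d$ is defined by requiring that $w_0=1$, that every block of $\mu$ be nonnegative with sum at most $1$, and that
\[
-1\le\theta(v,b)\le\mu(v,b),\qquad-1\le\omega(u,a)\le\mu(u,a),\qquad-1\le\vartheta(e,b)\le\sum_{a:\,\sigma_e(a)=b}\mu(u,a).
\]

By Lemma~\ref{lem:offer}(i), the total mass $|c|+|y|+|q|$ grows by a factor of at most $1+\eta$ per round. It therefore never exceeds $e^{1/8}/2<0.6$. Each round lowers $z_0$ by at most $2\eta\cdot0.6$, so $|z_0|\le0.15$. Hence $\|\phi_h\|_1\le1$, and all functions in the class take values in $[-1,1]$.

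\begin{lemma}[Completeness]\label{lem:complete2}
For every $w^\star\in\Theta$, this MDP satisfies Assumption~\ref{asm}.
\end{lemma}

\begin{proof}
Again $\T_H0\in\cF_H$. We first verify Eq.~\eqref{eq:closure} at every step that is not an offer, listing only the coordinates in which $w'$ differs from $w$.
\begin{itemize}
\item At a draw or at the terminal step, $w'=w$.
\item At the opening step for $v$, set $\theta'(v,b_0)=\max_b\theta(v,b)$ and $\mu'(v,b_0)=1$. Set the other entries of these two blocks to zero. This is valid because $c(v,\cdot)$ is supported on $b_0$ at this step.
\item At a broadcast, set $\theta'(v,b)=\E_{e\ni v}\vartheta(e,b)$, $\mu'(v,b)=\E_{e\ni v}\sum_{a:\,\sigma_e(a)=b}\mu(u,a)$ and $\vartheta'=0$.
\item At the routing step for $(e,b)$, set $\vartheta'(e,b)=\max_{a:\,\sigma_e(a)=b}\omega(u,a)^+$. This is at most $\sum_{a:\,\sigma_e(a)=b}\mu(u,a)$.
\end{itemize}
In each case $w'\in\Theta$. If step $h+1$ is not an offer, then step $h$ is deterministic and its feature is the next vector. Hence $\T_h\cF_{h+1}\subseteq\cF_h$ for such $h$.

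It remains to treat the case where step $h$ is the draw for $u$. Fix $w\in\Theta$, and let $\psi_a=(\bar\theta(u,a)-\eta)^+$. This vector is sparse by Lemma~\ref{lem:sparse}. By Eq.~\eqref{eq:adjoint}, the best response to the offer gains $W\max_{a\in B}\psi_a/|\cU|$ over declining. By Lemma~\ref{lem:offer}(ii), the expected gain less the charge made in the draw is
\[
\frac1{|\cU|}\sum_aq(u,a)\,(\gamma_a-\eta).
\]
Thus $\T_h\la\phi_{h+1},w\ra=\la z,w'\ra$, where we set $\omega'(u,a)=\gamma_a-\eta$ and $\mu'(u,a)=\psi_a$ for $a\in\Sigma_u$, and $\vartheta'=0$. The last change is harmless because $y=0$ at every draw. Since $\psi_a-\eta\le\omega'(u,a)\le\psi_a$, we have $w'\in\Theta$.
\end{proof}

\begin{lemma}[Value and signal]\label{lem:signal2}
If $(\alpha,\beta)$ satisfies every edge, let $w^\star\in\Theta$ have $w_0^\star=1$, $\theta^\star(v,b)=\mu^\star(v,b)=\one\{b=\beta(v)\}$, and all other entries zero. Then $V_1^\star\ge3/8$. If the game is $\lambda$-sound, then the final state has $\E|c|\le2^{-k}$ under every policy.
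\end{lemma}

\begin{proof}
For the first claim, follow the backups of $w^\star$ in the proof of Lemma~\ref{lem:complete2}. Suppose that the weights of the optimal value function at the end of a round satisfy $\theta(v,\beta(v))\ge t$ for all $v$. Then $\psi_{\alpha(u)}\ge t-\eta$ at every $u$. Working backward through the round, we obtain in turn
\[
\omega(u,\alpha(u))\ge t-2\eta,\qquad\vartheta(e,\beta(v))\ge t-2\eta,\qquad\theta(v,\beta(v))\ge t-2\eta .
\]
We start from $t=1$, so $\theta(v,\beta(v))\ge1-2k\eta=3/4$ at the beginning of the first round. Picking $\beta(v)$ in each opening step therefore gives value at least $3/8$.

For the second claim, condition on the history up to the start of a round, and let the round take $c$ to $c'$. However the agent routes the mass, at the end of the routing steps we have
\[
\|q(u,\cdot)\|_1\le\E_{e\ni u}\sum_bc(v,b),\qquad\|q(u,\cdot)\|_\infty\le\max_a\bar c(u,a).
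\]
Jensen's inequality and Eq.~\eqref{eq:sound} give $\E_u\|q(u,\cdot)\|_1^2\le\Phi(c)$ and $\E_u\|q(u,\cdot)\|_\infty^2\le\lambda^2\Phi(c)$. Let $W_u$ be the weight drawn at $u$. By Eq.~\eqref{eq:deposit}, Lemma~\ref{lem:offer}(i) and the Cauchy--Schwarz inequality,
\[
\E\,\Phi(c')\le\E\bigl[\E_uW_u^2\bigr]\le(2\eta^2+2R^2\lambda)\,\Phi(c)\le\Phi(c)/4 .
\]
Since $\Phi(c)\le1$ after the opening, the final state has $\E|c|\le(\E\,\Phi(c))^{1/2}\le2^{-k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Take $\epsilon=1/8$ and $\tau=2^{-n}$, so that $2^{-k}=\tau^2$. The instance has $N=2^{\cO(\log^{10}n)}$. Each step forms linear combinations of the entries of $z$, with coefficients that have a common denominator of bit length $\poly(N)$. States thus have bit length $\poly(N)$.

A learner with the runtime in the theorem would take time $T=\exp(\exp(\cO(\log^{10/11}n)))=2^{n^{o(1)}}$. For large $n$ we then have $\tau\le\min\{1/(100T),\epsilon/1000\}$. By Lemmas~\ref{lem:sim}, \ref{lem:complete2} and~\ref{lem:signal2}, 3-SAT could be decided with bounded error in time $2^{n^{o(1)}}$, contrary to rETH.
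\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

This appendix proves Lemma~\ref{lem:games}. The techniques are known. Our notion of soundness and its amplification are a dual form of the method of Dinur and Steurer \cite{ds2014}, and part (b) aggregates queries in the manner of \cite{almss}. We use two published theorems.

\begin{theorem}[PCP theorem \cite{almss}, in the form given in \cite{feige}]\label{thm:pcp}
There are a constant $\epsilon_1>0$ and a polynomial-time map on 3-CNF formulas with the following properties. In the output, every clause has three distinct variables and every variable occurs in exactly five clauses. If the input is satisfiable, then so is the output. Otherwise, every assignment violates at least an $\epsilon_1$ fraction of the output clauses.
\end{theorem}

\begin{theorem}[Low-degree test \cite{rs1996}]\label{thm:ldt}
There is a constant $c_0>0$ with the following property. Let $\F$ be a prime field with $|\F|\ge2D+2$, and let $f:\F^\ell\to\F$. For independent uniform $x,y\in\F^\ell$, let
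\[
\delta=\P\Bigl[\ \sum_{i=0}^{D+1}(-1)^i\binom{D+1}{i}f(x+iy)\ne0\Bigr].
\]
If $\delta\le c_0/(D+2)^2$, then $f$ agrees with a polynomial of total degree at most $D$ on all but a $2\delta$ fraction of $\F^\ell$.
\end{theorem}

\subsection{Soundness and its amplification}

Draw a uniform $u$ and two independent uniform edges at $u$, and let $v,v'$ be their other endpoints. We call a game \emph{mixing} if $(v,v')$ takes every value with probability at least $1/(2|\cV|^2)$.

\begin{lemma}\label{lem:base}
If a game is mixing and every pair of labelings violates at least an $\epsilon_0$ fraction of its edges, then the game is $\sqrt{1-\epsilon_0/10}$-sound.
\end{lemma}

\begin{proof}
Let $c\ge0$ satisfy $\la c,c\ra=1$, and put $\Delta=1-\E_u\max_a\bar c(u,a)^2$. Let $G(v)=\|c(v,\cdot)\|_2$, so that $\E G^2=1$. Let $\alpha(u)$ maximize $\bar c(u,\cdot)$, let $\beta(v)$ maximize $c(v,\cdot)$, and let $I(e)$ indicate that $(\alpha,\beta)$ violates $e$.

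We always have $c(v,\sigma_e(\alpha(u)))^2\le G(v)^2$. On a violated edge, the bound improves to $G(v)^2/2$. By Jensen's inequality, $1-\Delta\le1-\frac12\E_e[G(v)^2I(e)]$, that is, $\E[G^2I]\le2\Delta$.

By mixing, the law of $(v,v')$ is an equal mixture of the uniform law and a law with uniform marginals. Hence
\[
1-\Delta\le\E[G(v)G(v')]\le\tfrac12(\E G)^2+\tfrac12\E G^2=1-\tfrac12\mathrm{Var}(G),
\]
that is, $\mathrm{Var}(G)\le2\Delta$. The triangle inequality in $L^2$ now gives
\[
(\E G)\sqrt{\epsilon_0}\le(\E G)\sqrt{\E I}\le\sqrt{\E[G^2I]}+\sqrt{\mathrm{Var}(G)}\le2\sqrt{2\Delta}.
\]
Since $(\E G)^2\ge1-2\Delta$, we get $(1-2\Delta)\epsilon_0\le8\Delta$, and therefore $\Delta\ge\epsilon_0/10$.
\end{proof}

The \emph{product} of two games is formed by taking Cartesian products of the vertex, edge and label sets, with the maps $\sigma_e$ acting coordinatewise.

\begin{lemma}\label{lem:product}
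A product of satisfiable games is satisfiable, and a product of $\kappa$-smooth games is $\kappa$-smooth. The product of a $\lambda_1$-sound game and a $\lambda_2$-sound game is $\lambda_1\lambda_2$-sound.
\end{lemma}

\begin{proof}
The first claim is immediate. The second holds because distinct labels differ in some coordinate. For the third, let $c\ge0$ be an array for the product game. For each vertex $u_2\in\cU_2$, define an array for the first game by
\[
c_{u_2}(v_1,b_1)=\max_{a_2}\ \E_{e_2\ni u_2}\,c\bigl((v_1,v_2),(b_1,\sigma_{e_2}(a_2))\bigr).
\]
Then $\bar c((u_1,u_2),(a_1,a_2))\le\bar c_{u_2}(u_1,a_1)$. Apply the soundness of the first game for each $u_2$, and then that of the second game for each $(v_1,b_1)$. This gives
\[
\E_{u_1,u_2}\max_{a_1,a_2}\bar c\bigl((u_1,u_2),(a_1,a_2)\bigr)^2\le\lambda_1^2\,\E_{u_2}\la c_{u_2},c_{u_2}\ra\le\lambda_1^2\lambda_2^2\,\la c,c\ra.\qedhere
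\]
\end{proof}

\subsection{Construction of the games}

In both parts we first apply Theorem~\ref{thm:pcp}. Clauses and variables below refer to its output, which has size $n^{\cO(1)}$.

\begin{proof}[Proof of Lemma~\ref{lem:games}(a)]
Let $\cV$ be the set of variables, with $\Sigma=\{0,1\}$. Let $\cU$ be the set of ordered pairs of clauses. A label of $u$ consists of one satisfying assignment for each of its two clauses. The vertex $u$ has six edges, one for each occurrence of a variable, and $\sigma_e$ reads off the corresponding bit.

This game is biregular and $5/6$-smooth. It is mixing, because two random edges at $u$ belong to different members of the pair with probability $1/2$. A satisfying assignment satisfies every edge. If the formula is unsatisfiable, then every $\beta$ violates the first clause of at least an $\epsilon_1$ fraction of the pairs. Thus at least an $\epsilon_1/6$ fraction of the edges is violated. By Lemmas~\ref{lem:base} and~\ref{lem:product}, the product of $\cO(r)$ copies of this game has the required parameters.
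\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:games}(b)]
Identify the variables with distinct points of $\{0,1\}^\ell$, where $\ell=\cO(\log n)$. Take a prime field with $2\ell n^7\le|\F|\le4\ell n^7$. Let $\cV=\F^\ell$ and $\Sigma=\F$.

A vertex $u\in\cU$ consists of a clause, with variables $x_1,x_2,x_3$, and two arbitrary points $x_4,x_5\in\F^\ell$. It has one edge for each $t\in\F^5$ with $(t_4,t_5)\ne0$, and this edge leads to $v=\sum_jt_jx_j$. A label of $u$ is a polynomial $a$ on $\F^5$ of total degree at most $\ell$, whose values at the first three unit vectors are bits that satisfy the clause. The edge indexed by $t$ has $\sigma_e(a)=a(t)$.

Fix the clause and let $x_4,x_5$ be uniform. The endpoint of the edge $t$ is then uniform, so the graph is biregular. The endpoints of $t$ and $t'$ are independent whenever $(t_4,t_5)$ and $(t_4',t_5')$ are linearly independent. This happens with probability at least $1/2$, so the game is mixing. By the Schwartz--Zippel lemma, the game is $\kappa$-smooth with $\kappa=2\ell/|\F|\le n^{-7}$. If the formula is satisfiable, the multilinear extension of a satisfying assignment, together with its restrictions, satisfies every edge.

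Now suppose that the formula is unsatisfiable, and that $(\alpha,\beta)$ violates a fraction $\xi\le c_0/(\ell+2)^3$ of the edges. Draw $u$ uniformly, and draw $t,t'$ uniformly subject to the linear independence above. For each $i=0,\dots,\ell+1$, the vector $t+it'$ indexes a uniform edge at $u$. The endpoints of these edges are $x+iy$, where $x$ and $y$ are independent and uniform. With probability at least $1-(\ell+2)\xi$, all of these edges are satisfied. In that case the values $\beta(x+iy)$ are given by a polynomial in $i$ of degree at most $\ell$, so their finite difference of order $\ell+1$ vanishes. By Theorem~\ref{thm:ldt}, $\beta$ agrees with a polynomial $P$ of degree at most $\ell$ on all but a $2(\ell+2)\xi$ fraction of $\F^\ell$.

It follows that $\alpha(u)(t)=P(\sum_jt_jx_j)$ on all but a $(2\ell+5)\xi$ fraction of the edges. Two distinct polynomials in $t$ of degree at most $\ell$ differ on at least half of the edges at $u$. So the two sides are the same polynomial for all but a $2(2\ell+5)\xi$ fraction of the vertices $u$. At each such vertex, $P(x_1),P(x_2),P(x_3)$ are bits that satisfy the clause. Assign to each variable $x$ the value $P(x)$ if this is a bit, and $0$ otherwise. Theorem~\ref{thm:pcp} then forces $2(2\ell+5)\xi\ge\epsilon_1$.

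We conclude that every pair of labelings violates an $\Omega(\ell^{-3})$ fraction of the edges. By Lemmas~\ref{lem:base} and~\ref{lem:product}, the product of $\cO(\ell^3\log n)=\cO(\log^4n)$ copies is $n^{-7}$-sound and $n^{-7}$-smooth. One copy has size $|\F|^{\cO(\ell^5)}=2^{\cO(\log^6n)}$, so the product has size $2^{\cO(\log^{10}n)}$.
\end{proof}

\end{document}
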